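\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\EPR}{\operatorname{EPR}}
\newcommand{\geqdeg}{\trianglerighteq}

\title{Recovering Well-Connected Hypergraphs\\ from their Preorders on Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Placing copies of a tensor on the hyperedges of a hypergraph, and allowing linear maps at the vertices, defines a preorder on tensors. Grouping vertices weakens this preorder. We ask whether grouping is the only reason for one such preorder to imply another, and whether the preorder remembers the hypergraph.

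We answer these questions for $k$-partite hypergraphs under connectivity assumptions, without which both answers are negative. Suppose that $H$ is \emph{linked}, as are coloured triangulations of connected manifolds for $k\geq4$ and random hypergraphs of large enough logarithmic degree for $k\geq5$. Then $H$-restriction implies $G$-restriction if and only if $G$ arises by grouping disjoint copies of $H$. An analogous criterion compares the asymptotic preorder of a linked lattice with that of any sequence of bounded degree. Two linked hypergraphs, or two linked lattices, have the same preorder only if they are isomorphic. For tensors of order three we prove this last statement for connected hypergraphs and lattices whose vertex links are $2$-connected, in particular for coloured triangulations of closed surfaces and periodic ones of the plane.
\end{abstract}

\section*{Introduction}

Two lines of research compare tensors after assembling many copies of them into a larger one. In algebraic complexity the copies are stacked on the same $k$ parties, which leads to Strassen's asymptotic restriction \cite{strassen}. In the theory of tensor networks they are spread over a lattice \cite{clvw,resource}. Christandl \cite{christandl} placed both in one family: every hypergraph $H$ defines a preorder $\geq_H$ on tensors, and every growing sequence of hypergraphs defines an asymptotic preorder. He derives implications between these preorders from the fact that a conversion survives the grouping of vertices, and he closes by suggesting that tensors might be used to learn about hypergraphs.

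In this work we ask for the converse. \emph{Is grouping the only source of implications? Does the preorder determine the hypergraph?} The family could be much smaller than it looks. All acyclic hypergraphs give ordinary restriction \cite{lqy,resource}, and comparing matrix ranks across cuts gives the same conditions on every $k$-partite hypergraph.

We find that well-connected hypergraphs lose no information. All our hypergraphs are $k$-partite, with $k\geq3$. If $H$ is linked (Definition \ref{def:linked}), then $\geq_H$ implies $\geq_G$ exactly when $G$ is a grouping of disjoint copies of $H$ (Theorem \ref{th:finite}). The asymptotic preorder of a linked lattice implies that of a bounded-degree sequence exactly when the sequence can be almost covered by disjoint grouped copies of arbitrarily large patches (Theorem \ref{th:lattice}). Finally, the preorder is a complete isomorphism invariant among linked hypergraphs and among linked lattices, and, for $k=3$, among those that are connected and have $2$-connected vertex links (Theorem \ref{th:reconstruction}). The case $k=3$ needs a separate argument, and the separating tensors are then direct sums of matrix multiplication tensors.

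The closest earlier work is \cite{resource}, which gives conversions on lattices that are impossible on a single plaquette. The idea of passing EPR pairs between hyperedges is taken from there. Single parameters of a hypergraph have been read off from tensors before, such as the edge-connectivity in \cite{vrana}. Containments between tensor network varieties of different trees are studied in \cite{bbm,garzon}; there one compares sets of states and not preorders. Our statements are in the spirit of the theorems of Lov\'asz \cite{lovasz} and of Chandra and Merlin \cite{chandra} on homomorphisms. Our obstruction begins with the slice rank bound for semistable tensors \cite{blasiak,clz}, and it uses locally unique names as in distributed computing \cite{linial}. To our knowledge, the two questions above have not been treated before.

The Hypergraphs section fixes notation and shows that some connectivity is needed. The Tensors section builds pairs of tensors whose convertibility enforces prescribed local constraints. The next two sections characterise implications for finite hypergraphs and for lattices. The Reconstruction section recovers the hypergraph, and the Conclusion lists open problems.

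\section*{Hypergraphs}

Tensors are complex and non-zero. We write $t\geq t'$ if $t'$ arises from $t$ by a linear map on each tensor factor, and $t\geqdeg t'$ if $t'$ is a limit of such tensors.

A \emph{hypergraph} has vertices of $k\geq3$ colours and hyperedges $e=(e_1,\dots,e_k)$, where $e_j$ has colour $j$. These are the hypergraphs that fold onto the Strassen hypergraph in the sense of \cite{christandl}. Hyperedges may be repeated, in which case we call them parallel, and there are no isolated vertices. We identify a hypergraph with its set of hyperedges and write $e\sim_jf$ if $e_j=f_j$. Two distinct hyperedges are at distance one if they share a vertex.

A \emph{homomorphism} is a map on hyperedges that preserves each relation $\sim_j$. An \emph{isomorphism} is a bijective homomorphism whose inverse is a homomorphism. A \emph{grouped copy} of $H$ in $G$ is the image of an injective homomorphism. Thus $G$ is obtained by grouping the vertices of $\nu$ disjoint copies of $H$ if and only if it can be partitioned into $\nu$ grouped copies of $H$.

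For a $k$-tensor $t$ and finite $H$, let $t_H=\bigotimes_{e\in H}t$, with one tensor factor for each vertex. We write $t\geq_Ht'$ if $t_H\geq t'_H$. Let $r_H(t,t')$ be the least $r$ with $\bigoplus_{i=1}^rt_H\geq t'_H$, that is, the least $r$ such that $t'_H$ is a sum of $r$ restrictions of $t_H$. For a sequence $\bG=\{G_n\}$ with $|G_n|=n$, we write $t\gtrsim_\bG t'$ if $r_{G_n}(t,t')=2^{o(n)}$. These are the preorders of \cite{christandl}.

If $G$ consists of $\nu$ disjoint grouped copies of $H$ and $u$ further hyperedges, then
\begin{equation}\label{eq:group}
r_G(t,t')\leq r_H(t,t')^\nu\, R(t')^u,
\end{equation}
where $R$ is the tensor rank. To see this, multiply the decompositions, and note that every simple tensor is a restriction of $t$ and that grouping enlarges the set of allowed maps.

A \emph{lattice} $\Lambda$ is a connected hypergraph with finite degrees on which $\ZZ^d$, $d\geq1$, acts by isomorphisms, freely on the hyperedges and with finitely many orbits. Fix a set $P_1$ of orbit representatives and let $P_N=\{0,\dots,N-1\}^d\cdot P_1$. The associated sequence $\bL=\{\Lambda_n\}$ consists of sets of $n$ hyperedges with $P_N\subseteq\Lambda_n\subseteq P_{N+1}$ for suitable $N$. Only $o(n)$ hyperedges of $\Lambda_n$ lie within any fixed distance of its complement. Isomorphisms of lattices need not respect the actions.

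\begin{example}\label{ex:collapse}
Let $H$ be a ring of $2m\geq4$ hyperedges in which neighbours share alternately their first and their second vertex, and nothing else. Choose neighbours $e,f$ with $e_2=f_2$, and merge all vertices except $e_2,\dots,e_k,f_3,\dots,f_k$ into one. Every other hyperedge now lies inside a single vertex, where it contributes only a non-zero vector. Hence $\geq_H$ implies $\geq_G$, where $G$ consists of two hyperedges sharing two vertices, although $G$ is too small to contain a copy of $H$. In the same way, two hyperedges meeting in one vertex have the same preorder as a single hyperedge. Both of our questions therefore have a negative answer in general.
\end{example}

\section*{Tensors}

We will construct tensors $t$ and $t'$ as direct sums. Each summand of $t$ differs from a summand of $t'$ by having too many EPR pairs in some places and too few in others. On the intended hypergraph the summands can be arranged so that these differences cancel. On another hypergraph, a conversion forces them to cancel at most vertices, and this constrains its shape.

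\paragraph{Exchanges}
Fix $q\geq2$ and let $\EPR_q$ be the $q$-by-$q$ unit matrix. For non-negative integers $y=(y_{ij})$, indexed by pairs of colours, let $E(y)$ be the $k$-tensor consisting of $y_{ij}$ copies of $\EPR_q$ between factors $i$ and $j$. For $k=3$ this is a matrix multiplication tensor. Its $j$'th local dimension is $q^{\partial_jy}$, where $\partial_jy=\sum_{i\neq j}y_{ij}$. An integer $c$ also denotes the constant vector.

Let $Q$ be a finite hypergraph. A \emph{side} is a pair $(e,\{i,j\})$, regarded as joining $e_i$ to $e_j$. An \emph{exchange} is a sum of functions on sides of the form $1_{s_1}+\dots+1_{s_m}-1_s$, where $s_1,\dots,s_m$ is a path between the ends of $s$. An exchange $y$ assigns a vector $y(e)$ to each hyperedge, so $\partial_jy$ is a function on $Q$. EPR pairs along a path restrict to an EPR pair between its ends. Therefore, if $c_0$ is at least the number of summands of $y$,
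\begin{equation}\label{eq:swap}
\bigotimes_{e\in Q}E(c_0+y(e))\geq\bigotimes_{e\in Q}E(c_0).
\end{equation}
The simplest exchange is the \emph{shift} $y^\pi_{e,f}=1_{(e,\pi)}-1_{(f,\pi)}$, defined when $e$ and $f$ share their vertices of the two colours in $\pi$. It has $\partial_jy^\pi_{e,f}=1_e-1_f$ for $j\in\pi$, and $\partial_jy^\pi_{e,f}=0$ otherwise.

Let $\omega$ be any map from a subset $F\subseteq Q$ to a hypergraph. The \emph{balance} of $y$ at a vertex $v$ of colour $j$ is
$$\sum_{f\in F:\ \omega(f)_j=v}\partial_jy(f).$$
A \emph{test} is a finite list of exchanges. The map $\omega$ is \emph{balanced} at $v$ if all their balances at $v$ vanish. It \emph{fails} at $v$ if the first non-zero one is negative. For a set $T$ of colours, a \emph{$T$-vertex} is a vertex with colour in $T$. An exchange is \emph{$T$-conservative} if $\sum_{j\in T}\theta_j\partial_jy=0$ for some numbers $\theta_j>0$.

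\begin{lemma}\label{lem:tests}
Let $\omega$ be a map from $F\subseteq Q$ to a hypergraph.
\begin{itemize}
\item[(a)] For a test consisting of $T$-conservative exchanges, $\omega$ fails at some $T$-vertex or is balanced at all $T$-vertices.
\item[(b)] If $\partial_jy=1_e-1_f$ and the balance of $y$ vanishes at all vertices of colour $j$, then $F$ contains both or neither of $e$ and $f$. In the first case $\omega(e)\sim_j\omega(f)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), take the first exchange with a non-zero balance at a $T$-vertex. A positively weighted sum of its balances at the $T$-vertices is zero, so one of them is negative. For (b), look at the vertices $\omega(e)_j$ and $\omega(f)_j$.
\end{proof}

\paragraph{Schemes}
Let $\Lambda$ be a lattice, $\Gamma=N\ZZ^d$ and $P=P_N$. Alternatively, let $\Lambda=P$ be finite and connected, with $\Gamma$ trivial. In both cases $P$ meets each $\Gamma$-orbit once. Fix a finite connected $Q$ with $P\subseteq Q\subseteq\Lambda$, and a degree bound $\Delta$.

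Let $K=[M]^k\times[\Delta]$ be the hypergraph in which $\sim_j$ is equality of the $j$'th coordinate. We call its hyperedges \emph{names}. We take $M$ so large that every $G$ of degree at most $\Delta$ has a map $\eta:G\to K$ such that, for $g,h$ at distance at most $|Q|+1$,
\begin{equation}\label{eq:names}
\eta(g)\sim_j\eta(h)\iff g\sim_jh,\qquad\quad \eta(g)=\eta(h)\iff g=h.
\end{equation}
Such a map is found by numbering the vertices greedily and using the last coordinate to separate parallel hyperedges. A \emph{view} is an arbitrary map $\omega:Q\to K$.

\begin{definition}
A \emph{scheme} consists of a set $T$ of colours and a test for each view. Each view $\omega$ is declared \emph{rejected} or \emph{admitted}, and with respect to its test the following must hold.
\begin{itemize}
\item If $\omega$ is rejected, then $\omega|_F$ fails at some vertex for every non-empty $F\subseteq Q$.
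\item If $\omega$ is admitted, then for every $F\subseteq Q$ the map $\omega|_F$ fails at some $T$-vertex or is balanced at all $T$-vertices.
\end{itemize}
A \emph{piece} in $G$ is an injection $\iota:F\to G$, with $F\subseteq Q$, together with an admitted view $\omega$ such that $\omega|_F$ is balanced at all $T$-vertices and
$$\iota(e)\sim_j\iota(f)\iff\omega(e)\sim_j\omega(f)\qquad\text{for all }e,f\in F\text{ and all }j.$$
\end{definition}

We now turn a scheme into tensors. Take $|Q|^2$ labelled duplicates of each view, and treat them as different views. Form a list of \emph{rounds} $s=1,\dots,S$. It starts with one round for each name. Then it runs through the rejected views, and after them the admitted views, with one round for each exchange in the test of the view, in the order of the test. Round $s$ has weight $w_s=B^{S-s}$. Here $B-1$ is $\Delta$ times the maximum of $k$ and all values $|\partial_jy(f)|$ occurring in the tests.

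Since $k\geq3$, there is an integer vector $\zeta$ with $(\partial_1\zeta,\dots,\partial_k\zeta)=(1,\dots,1,1-k)$. For a name $\kappa$ with round $s$, put $z_\kappa=w_s\zeta$. For a view $\omega$, let $y_\omega$ be the sum of the exchanges in its test, each multiplied by the weight of its round. This is again an exchange. Choose $c_0$ such that \eqref{eq:swap} holds for all $y_\omega$, and put $c=|Q|c_0+\max_\kappa\|z_\kappa\|_\infty$.

For $O\subseteq Q$, an \emph{$O$-tile} $\tau$ consists of a name $\kappa$ and pairwise different views $\omega_f$, $f\in O$, with $\omega_f(f)=\kappa$. We say that it \emph{carries $\omega_f$ in position $f$}. Define
\begin{equation}\label{eq:tensors}
t'_\kappa=E(c+z_\kappa),\quad t_\tau=E\Big(c+z_\kappa+\sum_{f\in O}y_{\omega_f}(f)\Big),\quad t'=\bigoplus_{\kappa}t'_\kappa,\quad t=\bigoplus_\tau t_\tau.
\end{equation}
The last sum runs over the $O$-tiles for which $O$ is the intersection of $Q$ with a $\Gamma$-orbit. Each of these tiles has exactly one position in $P$. Note that $q$ enters only through $E$.

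\begin{theorem}[Construction]\label{th:construction}
The tensors \eqref{eq:tensors} satisfy $t\geq_\Lambda t'$ if $\Lambda$ is finite, and $t\gtrsim_\bL t'$ if $\Lambda$ is a lattice.
\end{theorem}
\begin{proof}
Let $H=\Lambda$ in the first case and $H=\Lambda_n$ in the second. Call a translate $\gamma Q$, $\gamma\in\Gamma$, \emph{complete} if it lies in $H$. For $e\in H$, let $O_e$ be the set of all $\gamma^{-1}e$ with $\gamma Q$ complete and $e\in\gamma Q$. Let $t^{(e)}$ be the direct sum of $t_\tau$ over all $O_e$-tiles.

In the finite case $t^{(e)}=t$. In the lattice case $t\geq t^{(e)}$ for all but $o(n)$ hyperedges, and the remaining $t^{(e)}$ have bounded rank. Then $\bigotimes_et^{(e)}$ is a sum of $2^{o(n)}$ restrictions of $t_H$. In both cases it suffices to show that $\bigotimes_et^{(e)}\geq t'_H$.

Assign one of the $|Q|^2$ labels to each complete translate, so that translates with a common hyperedge get different labels. The space at a vertex is a direct sum over the tiles on its hyperedges. We project onto those summands in which, for every complete $\gamma Q$, all hyperedges $e\in\gamma Q$ through the vertex carry the same view in their positions $\gamma^{-1}e$, and this view has the label of $\gamma Q$. Since $Q$ is connected, each surviving term has a single view $\omega^\gamma$ on each complete translate, and $\omega^\gamma(f)$ is the name of the tile on $\gamma f$. So there is exactly one surviving term for each assignment $e\mapsto\kappa(e)$ of names.

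The tensor of an $O$-tile is the Kronecker product of the tensors $E(c_0+y_{\omega_f}(f))$, $f\in O$, with $E(c-|O|c_0+z_\kappa)$. On each complete translate we apply \eqref{eq:swap} for $y_{\omega^\gamma}$ to the corresponding factors. This is a local operation, because every vertex of the translate can read off $\omega^\gamma$. The vertices keep the names and forget the views. The term belonging to $\kappa(\cdot)$ becomes $\bigotimes_et'_{\kappa(e)}$, and these terms sum to $t'_H$.
\end{proof}

\begin{theorem}[Obstruction]\label{th:obstruction}
There is a constant $C$, independent of $q$, with the following property. Let $G$ have $n$ hyperedges and degree at most $\Delta$, and suppose that the tensors \eqref{eq:tensors} satisfy $\bigoplus_{i=1}^rt_G\geqdeg t'_G$. Then there are pieces $\iota:F\to G$ whose sets $\iota(F\cap P)$ are non-empty, are disjoint, and cover all but $C(n+\log r)/\log q$ hyperedges of $G$.
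\end{theorem}
\begin{proof}
Choose $\eta$ as in \eqref{eq:names} and project $t'_G$ onto its summand $\psi=\bigotimes_gt'_{\eta(g)}$. If $t$ has $m$ tiles, then $\bigoplus_{i=1}^rt_G$ is a sum of $rm^n$ tensors $t_\sigma=\bigotimes_gt_{\sigma(g)}$, where $\sigma$ assigns a tile to each hyperedge. Call a vertex \emph{short} for $\sigma$ if the local dimension of $t_\sigma$ there is smaller than that of $\psi$. It is then smaller by a factor of at least $q$. Let $\beta$ be the least number of short vertices of any $\sigma$.

\emph{Few vertices are short.} Let $V_j$ be the tensor product of the spaces of $\psi$ at the vertices of colour $j$. Every $\sigma$ has at least $\beta/k$ short vertices of some colour $j$. A restriction of $t_\sigma$ to the space of $\psi$ is then supported, in the factor $V_j$, on a subspace of relative dimension at most $q^{-\beta/k}$. So every restriction of $\bigoplus_{i=1}^rt_G$ to this space lies in
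$$\sum_jW_j\otimes\bigotimes_{i\neq j}V_i$$
for some subspaces $W_j\subseteq V_j$ with $\sum_j\dim W_j/\dim V_j\leq rm^nq^{-\beta/k}$. Grassmannians are compact, so the same holds for the limit $\psi$.

Let $\Pi_j$ be the orthogonal projection onto $W_j$. These projections commute, and $\prod_j(1-\Pi_j)\psi=0$. No EPR pair in $\psi$ has both ends of the same colour, so the marginal of $\psi$ on each $V_j$ is maximally mixed. Hence
$$1\leq\sum_j\frac{\langle\psi,\Pi_j\psi\rangle}{\langle\psi,\psi\rangle}=\sum_j\frac{\dim W_j}{\dim V_j}\leq rm^nq^{-\beta/k}.$$
This gives $\beta\leq k(n\log m+\log r)/\log q$. Fix $\sigma$ with $\beta$ short vertices.

\emph{Rounds.} At a vertex $v$ of colour $j$, the ratio of the local dimensions of $t_\sigma$ and $\psi$ is $q^{\sum_sw_sD_s(v)}$, with $D_s$ as follows. For the round of a name $\kappa$, let $A$ be the set of hyperedges whose tile has name $\kappa$, and let $A'=\eta^{-1}(\kappa)$. Then
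$$D_s(v)=\partial_j\zeta\cdot\big(\#\{g\in A:g\ni v\}-\#\{g\in A':g\ni v\}\big).$$
For the round of an exchange $y$ in the test of $\omega$, the number $D_s(v)$ is the sum of $\partial_jy(f)$ over the hyperedges through $v$ that carry $\omega$, where $f$ denotes the position. Since $|D_s(v)|\leq B-1$, the vertex $v$ is short exactly when the first non-zero $D_s(v)$ is negative.

Call a hyperedge \emph{deep} if no short vertex lies within a certain distance of it. We go through the names and views in order, and enlarge this distance by a bounded amount each time. Its final value is independent of $G$ and $q$. We show inductively that $D_s$ vanishes at the vertices of deep hyperedges. For the rounds of admitted views we claim this only at $T$-vertices.

\emph{Names.} Consider the round of $\kappa$. Near a deep hyperedge the earlier rounds vanish, so $D_s\geq0$. At vertices of colour $k$ there are thus no more members of $A$ than of $A'$, hence at most one. At the other vertices there are at least as many members of $A$ as of $A'$.

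Let $g\in A'$ be deep and let $j<k$. Some $h\in A$ has $h_j=g_j$, and some member of $A'$ contains $h_k$. By \eqref{eq:names} that member is $g$. So $h$ is the unique member of $A$ through $g_k$. It therefore does not depend on $j$, and is parallel to $g$. Conversely, every deep $h\in A$ shares its $k$'th vertex with some $g\in A'$, and so arises in this way. Hence $D_s$ vanishes at the vertices of deep hyperedges.

Permuting the tiles among parallel hyperedges changes no $D_s$. After the last name we may therefore assume that the tile on every deep $g$ has name $\eta(g)$.

\emph{Views.} Consider the hyperedges that carry a view $\omega$, and a connected component of this set which contains a deep hyperedge. Two of its members with the same position have the same name. If it had more than $|Q|$ members, a connected subset of size $|Q|+1$ containing the deep hyperedge would contradict \eqref{eq:names}. So it has at most $|Q|$ members, and by \eqref{eq:names} their positions are different.

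The component is thus the image of an injection $\iota:F\to G$ with $\eta\circ\iota=\omega|_F$. By \eqref{eq:names}, $\iota(e)\sim_j\iota(f)$ if and only if $\omega(e)\sim_j\omega(f)$. At the vertices of the component, the $D_s$ for the rounds of $\omega$ are therefore the balances of $\omega|_F$.

If $\omega$ is rejected, then all earlier rounds vanish at these vertices, and $\omega|_F$ fails at one of them. That vertex is short, a contradiction. So no deep hyperedge carries $\omega$. If $\omega$ is admitted, the same reasoning shows that $\omega|_F$ fails at no $T$-vertex. It is therefore balanced at all of them, and $\iota$ is a piece. This completes the induction.

Every hyperedge carries exactly one view in a position in $P$. The pieces belonging to these views at the deep hyperedges thus have disjoint sets $\iota(F\cap P)$, which cover all deep hyperedges. As the degree is bounded, only $O(\beta)$ hyperedges are not deep.
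\end{proof}

\section*{Hypergraph Restriction}

We now choose tests that force every piece to be a grouped copy.

\begin{definition}\label{def:linked}
A finite connected hypergraph or a lattice is \emph{linked} if it satisfies one of the following conditions.
\begin{itemize}
\item[(L1)] Any two hyperedges through a vertex are joined by a chain of hyperedges through that vertex in which consecutive members share at least three vertices.
\item[(L2)] $k\geq5$, and the sides of any two given colours form a connected bipartite graph. For a lattice we ask that every finite set of hyperedges lie in a finite sub-hypergraph with this property.
\end{itemize}
\end{definition}

\begin{example}
Condition (L1) holds for the Strassen hypergraphs, in which all hyperedges are parallel. For $k\geq4$ it holds for complete $k$-partite hypergraphs. It also holds for the facets of any properly $k$-coloured triangulation of a connected $(k-1)$-manifold, $k\geq4$, for instance a barycentric subdivision. Condition (L2) does not require any two hyperedges to share more than one vertex. For $k\geq5$ it holds with probability tending to one for $\lceil2m\ln m\rceil$ independent uniform hyperedges on $m$ vertices of each colour.
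\end{example}

\begin{lemma}\label{lem:linked}
Let $\Lambda$ be linked and let $P'\supseteq P$ be a finite subset of $\Lambda$. For every $\Delta$ there are $Q\supseteq P'$ and a scheme such that every piece $\iota:F\to G$ with $F\cap P\neq\emptyset$ is defined on all of $P'$ and is a homomorphism there.
\end{lemma}
\begin{proof}
For $e\sim_jf$ and $j\in T$, a \emph{$T$-tie} is a $T$-conservative exchange with $\partial_jy=1_e-1_f$.

Assume (L1). Enlarge $P'$ to be connected, let $Q$ consist of all hyperedges that meet it, and let $T$ be the set of all colours. If $g$ and $h$ share vertices of three colours $j,i,l$, then
$$y=y^{\{j,l\}}_{g,h}+y^{\{i,l\}}_{h,g}$$
has $\partial_jy=-\partial_iy=1_g-1_h$, and its other components vanish. Summing along the chains in (L1) gives a $T$-tie for every relation $e\sim_jf$ in $P'$. Use the list of these ties as the test for every view. By Lemma \ref{lem:tests}(a) all views can be admitted. The claim follows from Lemma \ref{lem:tests}(b) and the connectedness of $P'$.

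Assume (L2), and let $Q\supseteq P'$ be finite with the property in (L2). Let $T'$ be any set of three colours, and choose two further colours $p,p'$. Suppose that $g\sim_ih$ with $i\in T'$. The side $(g,\{i,p\})$, followed by a path from $g_p$ to $h_p$ in the colours $p,p'$, joins the ends of the side $(h,\{i,p\})$. This gives an exchange $x^i_{g,h}$ whose $i$'th component is $1_g-1_h$ and whose other components in $T'$ vanish.

Now let $e\sim_jf$ with $j\in T'$. Choose a chain $f=g_0,\dots,g_m=e$ with $g_{l-1}\sim_{i_l}g_l$ and $i_l\in T'\setminus\{j\}$. Then
$$x^j_{e,f}+\sum_{l=1}^mx^{i_l}_{g_{l-1},g_l}$$
is a $T'$-tie, since the sum of its components in $T'$ telescopes to zero. Let $Y(T')$ be a list containing a $T'$-tie for each such relation. By Lemma \ref{lem:tests} and (L2), if $F\neq\emptyset$ and $\omega|_F$ fails $Y(T')$ at no $T'$-vertex, then $F=Q$ and $\omega$ preserves $\sim_j$ for all $j\in T'$.

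If a view does not preserve some $\sim_j$, give it a test $Y(T')$ with $j\in T'$. It can then be rejected. Give every other view the test $Y(T)$ with $T=\{1,2,3\}$, and admit it. A non-empty piece now has $F=Q$, and it is a homomorphism because its view is one.
\end{proof}

\begin{theorem}[Characterisation]\label{th:finite}
Let $H$ and $G$ be finite $k$-partite hypergraphs, and let $H$ be linked. Then
$$\geq_H\ \implies\ \geq_G\qquad\text{iff}\qquad G\text{ is a grouping of disjoint copies of }H.$$
If $G$ is not such a grouping, then for every $r$ there are $t,t'$ with $t\geq_Ht'$ and $\bigoplus_{i=1}^rt_G\not\geqdeg t'_G$.
\end{theorem}
\begin{proof}
A grouping gives the implication by \eqref{eq:group}. For the rest, let $\Delta$ be the maximal degree of $G$, and take the scheme of Lemma \ref{lem:linked} for $\Lambda=P=P'=H$. Choose $q$ with $C(|G|+\log r)<\log q$. By Theorem \ref{th:construction}, $t\geq_Ht'$. If $\bigoplus_{i=1}^rt_G\geqdeg t'_G$, then Theorem \ref{th:obstruction} partitions $G$ into grouped copies of $H$.
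\end{proof}

\begin{example}
The condition $t^{\boxtimes m}\geq t'^{\boxtimes m}$ on Kronecker powers implies $t\geq_Gt'$ for all $t,t'$ if and only if the multiplicity of every hyperedge of $G$ is divisible by $m$.

For $k\geq4$, non-isomorphic coloured triangulations of closed connected $(k-1)$-manifolds have \emph{incomparable} preorders. Indeed, every facet has exactly one neighbour opposite each colour, and an injective homomorphism preserves these neighbours. It is therefore onto, and by (L1) its inverse is a homomorphism.
\end{example}

\section*{Asymptotic Hypergraph Restriction}

The bound in Theorem \ref{th:obstruction} depends only logarithmically on $r$. The direct sum in the asymptotic preorders can therefore repair only a vanishing fraction of the hyperedges.

\begin{theorem}[Characterisation]\label{th:lattice}
Let $\Lambda$ be a linked lattice, and let $\bG=\{G_n\}$ be a sequence of $k$-partite hypergraphs of bounded degree. Then $\gtrsim_\bL$ implies $\gtrsim_\bG$ if and only if, for every $N$, disjoint grouped copies of $P_N$ cover all but $o(n)$ hyperedges of $G_n$. The covering condition is sufficient for every lattice, linked or not.
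\end{theorem}
\begin{proof}
Assume the covering condition, and let $t\gtrsim_\bL t'$. By \eqref{eq:group}, for every $N$,
$$\limsup_{n\to\infty}\frac{\log r_{G_n}(t,t')}{n}\leq\frac{\log r_{P_N}(t,t')}{|P_N|}.$$
The right hand side tends to zero with $N$, so $t\gtrsim_\bG t'$.

Conversely, assume the implication and fix $N$. Take the scheme of Lemma \ref{lem:linked} for $\Gamma=N\ZZ^d$ and $P'=P=P_N$. For every $q$, Theorem \ref{th:construction} gives $t\gtrsim_\bL t'$, and hence $t\gtrsim_\bG t'$. By Theorem \ref{th:obstruction}, disjoint grouped copies of $P_N$ cover all but $C(n+o(n))/\log q$ hyperedges of $G_n$. Since $q$ is arbitrary, an optimal covering misses $o(n)$ hyperedges.
\end{proof}

\section*{Reconstruction}

For $k=3$ only the Strassen hypergraphs are linked, so we need another notion of connectivity. The \emph{link} of a vertex is the bipartite multigraph with one edge for each hyperedge through the vertex, joining its other two vertices. We call a connected hypergraph with $k=3$ \emph{locally $2$-connected} if any two distinct edges of any link lie on a common cycle. Examples are the coloured triangulations of closed connected surfaces and of the plane, whose links are cycles, and the complete tripartite hypergraphs with at least two vertices of each colour.

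We will not be able to force every piece to be a copy here. Instead we show that pieces preserve a linear structure, and then compose pieces going in both directions.

A finitely supported function $z:\Lambda\to\QQ$ is \emph{null} if it sums to zero over the hyperedges through each vertex. A partial injection $\iota$ from $\Lambda$ to $\Lambda'$ is \emph{null-preserving} if $z\circ\iota^{-1}$, extended by zero, is null whenever $z$ is. Compositions of such maps are null-preserving.

A \emph{gallery} is a sequence $g_0,\dots,g_m$ together with pairs of colours $\pi_1,\dots,\pi_m$, such that $g_{l-1}$ and $g_l$ share their vertices of the colours in $\pi_l$. In a locally $2$-connected hypergraph the links are connected, so any two hyperedges are joined by a gallery. For a closed gallery and $\theta\in\{(1,1,1),(1,2,3)\}$, we define the \emph{gallery exchange}
$$y=\sum_{l=1}^m\frac{60}{\theta(\pi_l)}\,y^{\pi_l}_{g_l,g_{l-1}},\qquad\text{where }\theta(\pi)=\sum_{j\in\pi}\theta_j.$$
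It is $\{1,2,3\}$-conservative, since $\sum_j\theta_j\partial_jy=60\sum_l(1_{g_l}-1_{g_{l-1}})=0$.

\begin{lemma}\label{lem:null}
Let $\Lambda$ be locally $2$-connected, with finite degrees.
\begin{itemize}
\item[(a)] For each colour $j$, every null function is a linear combination of functions $\partial_jy$, where $y$ is a gallery exchange.
\item[(b)] If the identity on a non-empty $F\subseteq\Lambda$ is null-preserving, then $F=\Lambda$.
\item[(c)] A null-preserving partial injection $\varphi$ of $\Lambda$ into itself which has a fixed point is a permutation of $\Lambda$ with finite orbits.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For a closed gallery put $z_\pi=\sum_{l:\pi_l=\pi}(1_{g_l}-1_{g_{l-1}})$. Then $z_{12}+z_{13}+z_{23}=0$ and $\partial_jy=\sum_{\pi\ni j}60z_\pi/\theta(\pi)$. The values of $\theta(\pi)$ are $2,2,2$ for the first choice of $\theta$ and $3,4,5$ for the second. So the two functions $\partial_jy$ span the same space as the three $z_\pi$.

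By duality it remains to show that a function $a:\Lambda\to\QQ$ which is orthogonal to all $z_\pi$ is orthogonal to all null functions. Fix $g_0$. For $e\in\Lambda$, choose a gallery from $g_0$ to $e$ and put
$$a_i(e)=\sum_{l:\ i\notin\pi_l}\big(a(g_l)-a(g_{l-1})\big).$$
By the assumption on $a$, this is independent of the gallery. If $e\sim_if$, then some gallery from $e$ to $f$ has $i\in\pi_l$ throughout, so $a_i(e)$ depends only on $e_i$. Hence $a=a(g_0)+a_1+a_2+a_3$ is orthogonal to every null function.

(b) Otherwise some $e\in F$ and $f\notin F$ share two vertices $u$ and $v$. Take a cycle through $e$ and $f$ in the link of $v$. It has even length, and alternating signs along it define a null function $z$. Only $e$ and $f$ on this cycle contain $u$, so $1_Fz$ does not sum to zero at $u$.

(c) Let $F$ be the set of periodic points, $z$ a null function and $v$ a vertex. By injectivity, the forward orbit of a non-periodic point visits each hyperedge at most once. So for large $m$, the map $\varphi^{m!}$ fixes the periodic points in the support of $z$, and it sends none of the other points of the support to a hyperedge through $v$. As $\varphi^{m!}$ is null-preserving, $1_Fz$ sums to zero at $v$. Thus the identity on $F$ is null-preserving, and (b) applies.
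\end{proof}

\begin{theorem}[Reconstruction]\label{th:reconstruction}
Let $\Lambda$ and $\Lambda'$ be two finite $k$-partite hypergraphs or two $k$-partite lattices. Suppose that both are linked, or that $k=3$ and both are locally $2$-connected. Then their preorders coincide, that is, ${\geq_\Lambda}={\geq_{\Lambda'}}$ or ${\gtrsim_\bL}={\gtrsim_{\bL'}}$ respectively, if and only if $\Lambda$ and $\Lambda'$ are isomorphic.
\end{theorem}
\begin{proof}
Isomorphic finite hypergraphs have the same preorder. For isomorphic lattices, translates of a patch $P_N$ of either one cover all but $o(n)$ hyperedges of the $n$'th patch of the other, so Theorem \ref{th:lattice} applies. Assume from now on that the preorders coincide.

\emph{Schemes.} Let $P=P_1$, or $P=\Lambda$ in the finite case, and let $\Delta$ bound the degrees of both hypergraphs. For large $L$, the set $P^L$ of hyperedges within distance $L$ of $P$ is connected. In the linked case, take the scheme of Lemma \ref{lem:linked} for $P'=P^L$.

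In the other case, let $Q=P^L$ and $T=\{1,2,3\}$. The test of a view $\omega$ has two parts. The first consists of the exchanges of all closed galleries in $Q$ of length at most $L$. The second consists of the shifts $y^\pi_{e,f}$ with the following property: whenever $\omega|_F$ is balanced everywhere for the first part, $F$ contains both or neither of $e$ and $f$. All views can be admitted. Indeed, if $\omega|_F$ fails nowhere, then it is balanced for the first part by Lemma \ref{lem:tests}(a). The balances of each shift in the second part then sum to zero, so they vanish too, one shift after the other.

\emph{Limits.} Fix $g\in\Lambda'$. Apply Theorems \ref{th:construction} and \ref{th:obstruction} with $q$ large, to $G=\Lambda'$ or to $G=\Lambda'_n$ with $n$ large. The covered hyperedges then meet every orbit of $\Lambda'$. After a translation we obtain, for each large $L$, a piece $\iota_L:F_L\to\Lambda'$, with view $\omega_L$, such that $g\in\iota_L(F_L\cap P)$. Pass to a subsequence along which the indicator functions of the graphs of $\iota_L$ converge pointwise on $\Lambda\times\Lambda'$. Since $P$ is finite, the limit is a partial injection $\iota$ whose image contains $g$. We call it a \emph{limit map}. By symmetry, every hyperedge of $\Lambda$ lies in the image of a limit map from $\Lambda'$.

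In the linked case each $\iota_L$ is a homomorphism on $P^L$, and so does not increase distances there. Hence limit maps are everywhere defined homomorphisms. In the other case they are null-preserving. This follows from Lemma \ref{lem:null}(a), because the condition for a given null function and a given vertex involves only finitely many gallery exchanges and finitely many elements of $\Lambda\times\Lambda'$.

\emph{Composition.} Starting from a hyperedge of $\Lambda$, take preimages under limit maps in alternating directions. There are finitely many orbits, so some orbit of $\Lambda$ is visited twice. This gives limit maps $\iota^1,\dots,\iota^{2m}$ and a translation $\gamma$ such that
$$\varphi=\iota^1\circ\dots\circ\iota^{2m}\circ\gamma$$
has a fixed point. Every cyclic rearrangement of this composition has a fixed point too. All of them are permutations with finite orbits. In the linked case this is because an injective homomorphism permutes each ball around a fixed point. In the other case it is Lemma \ref{lem:null}(c). So every $\iota^l$ is a bijection between $\Lambda$ and $\Lambda'$.

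On any finite set, the inverse of a permutation with finite orbits agrees with a positive power of it. On any finite set, the inverse of $\iota^l$ therefore agrees with a composition of limit maps and translations. In the linked case the inverse is thus a homomorphism, and we are done. In the other case it is null-preserving, and we are done once we show that every $\iota=\iota^l$ is a homomorphism.

\emph{The shifts.} By symmetry, let $\iota$ go from $\Lambda$ to $\Lambda'$. Let $e$ and $f$ share their vertices of the colours in $\pi$. We claim that $y^\pi_{e,f}$ belongs to the test of $\omega_L$ for all large $L$ in the subsequence defining $\iota$. If not, then for infinitely many of these $L$ there is a set $F'_L$ which contains exactly one of $e,f$ and for which $\omega_L|_{F'_L}$ is balanced for the first part of the test. Let $F'$ be a pointwise limit of these sets along a further subsequence.

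Since $\iota$ is everywhere defined, each finite subset of $\Lambda$ eventually lies in $F_L$, and $\iota_L=\iota$ on it. On this subset $\omega_L$ and $\iota$ then give the same coincidences of vertices. By Lemma \ref{lem:null}(a), the map $\iota|_{F'}$ is null-preserving. So is its composition with $\iota^{-1}$, which is the identity on $F'$. As $F'$ contains exactly one of $e$ and $f$, this contradicts Lemma \ref{lem:null}(b) and proves the claim.

Lemma \ref{lem:tests}(b) now gives $\iota(e)\sim_j\iota(f)$ for $j\in\pi$. Since links are connected, $\iota$ is a homomorphism.
\end{proof}

\begin{example}
Place $3$-tensors on all faces of a coloured triangulation of a closed connected surface. Within this class, the conversions between direct sums of matrix multiplication tensors determine the triangulation, and in particular the genus. Likewise, the triangular lattice with all plaquettes occupied and the Union Jack lattice have different asymptotic preorders. Iterated barycentric subdivisions of a periodic triangulation of $\mathbb R^{k-1}$ have unbounded maximal degrees, so there are infinitely many different lattice preorders for every $k\geq3$.
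\end{example}

\section*{Conclusion}

We have shown that grouping accounts for all implications from the preorder of a linked hypergraph to that of another $k$-partite hypergraph (Theorem \ref{th:finite}), with an asymptotic counterpart for lattices and sequences of bounded degree (Theorem \ref{th:lattice}). Among linked hypergraphs and lattices, and among locally $2$-connected ones for $k=3$, the preorder determines the hypergraph (Theorem \ref{th:reconstruction}).

Our assumptions exclude the kagome lattice and the triangular lattice with every second plaquette occupied, which are the running examples of \cite{christandl}. They also exclude the square lattice with $4$-tensors on its plaquettes. We do not know whether these lattices are determined by their preorders (Open problem 1).

Example \ref{ex:collapse} exhibits a second source of implications, namely collapsing hyperedges into single vertices. It is natural to ask whether grouping and collapsing together account for all implications. We have not settled this even for triangulated surfaces, where we characterised only the equality of preorders (Open problem 2).

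Finally, the names in our construction require a bound on the degree. They give no information about dense sequences, such as the complete tripartite hypergraphs. It would be interesting to know whether a sequence without repeated hyperedges can reproduce Strassen's asymptotic restriction (Open problem 3).

\end{document}
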